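# Dimension-free branch-and-bound trees from dual bounds for quadratic programs on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Lagrangean dual bounds and convex envelope bounds by the number of subproblems they need in branch-and-bound. Consider a quadratic objective and $m$ quadratic constraints on the unit ball of $\mathbb R^n$, with quadratic and linear parts of norm at most one. We give a rule for branching along hyperplanes under which dual bounds need at most $(2m/\varepsilon)^{O(m\log 2m)}$ nodes, independently of $n$, at additive tolerance $\varepsilon$ in objective and constraints. For convex constraints with a fixed Slater margin, no tolerance in the constraints is needed. Convex envelope bounds can need $(8\varepsilon)^{-(n-1)/2}$ convex subproblems already for $m=1$. For dual bounds, our exponent of $1/\varepsilon$ is optimal up to a factor $O(\log 2m)$ when $m\geq4$, and independence of $n$ fails for concave objectives of degree four.

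**Key words:** Dual bounds, Convex envelopes, Branch-and-bound, Quadratic constraints, Semidefinite relaxation

## 1. Introduction

We study the problem

$$(P)\qquad \min\{f(x):\ h_i(x)\le 0\ (i=1,\dots,m),\ x\in X\},$$

where $m\ge1$ and $X$ is the Euclidean unit ball of $\mathbb R^n$. Except in Example 8, $f$ and the $h_i$ are quadratic. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. A function $x^TAx+2b^Tx+c$ with symmetric $A$ is *normalized* if $\|A\|\le1$ and $|b|\le 1$.

A branch-and-bound method divides $X$ into *cells*, by which we mean compact convex subsets, and bounds the problem from below on each. With $L(x,\lambda)=f(x)+\sum_i\lambda_ih_i(x)$, the dual bound of a cell $C$ is

$$\operatorname{dual}(C)=\sup_{\lambda\in\mathbb R^m_+}\ \min_{x\in C}L(x,\lambda).$$

If the $h_i$ are convex, one may instead use the convex envelope $\varphi_{f,C}$ of $f$ on $C$:

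$$\operatorname{env}(C)=\min\{\varphi_{f,C}(x):\ x\in C,\ h_i(x)\le0\ (i=1,\dots,m)\}.$$

A minimum over the empty set is $+\infty$.

The two bounds agree for linear constraints (Falk, 1969). Dür (2002) proved, under Slater's condition and nondegeneracy assumptions, that the dual bound is strictly larger when $f$ is strictly concave and the $h_i$ are strictly convex. She asked how much is gained, and suggested concave quadratic functions as a case to examine. We measure the gain by the work that it saves.

DEFINITION 1. *Let $(P)$ be feasible and $\varepsilon>0$. Then $N_{\rm dual}(\varepsilon)$ is the least number of cells which cover $X$ and each satisfy $\operatorname{dual}(C)\ge\min(P)-\varepsilon$. The number $N_{\rm env}(\varepsilon)$ is defined in the same way from $\operatorname{env}(C)$.*

A method that discards cells by one of these bounds has at least the corresponding number of leaves, however it branches. For envelopes this number can be exponential in $n$.

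EXAMPLE 2. Let $f(x)=-|x|^2$ and $h_1(x)=|x|^2-\frac14$, so that $\min(P)=-\frac14$. The multiplier $\lambda=1$ gives $N_{\rm dual}(\varepsilon)=1$.

Let $\varepsilon\le\frac18$ and let $\mathbb S$ be the sphere $|x|^2=\frac14+2\varepsilon$. On the convex hull of $C\cap\mathbb S$ we have $\varphi_{f,C}\le-\frac14-2\varepsilon$. If $\operatorname{env}(C)\ge-\frac14-\varepsilon$, this hull is therefore separated from the feasible ball by a hyperplane. So $C\cap\mathbb S$ lies in a cap of angular radius $\theta<\pi/2$ with $\sin^2\theta\le8\varepsilon$. Such a cap has normalized area at most $\sin^{n-1}\theta$. Hence

$$N_{\rm env}(\varepsilon)\ge(8\varepsilon)^{-(n-1)/2}.$$

This example has no duality gap. In general there is one, and dual bounds also require branching. Our main result, Theorem 5, shows that for normalized quadratic data the dimension still does not enter. At tolerance $\varepsilon$ in objective and constraints, $(2m/\varepsilon)^{O(m\log2m)}$ nodes suffice. No convexity is assumed. The branching directions need not be coordinate directions, and the bound used is the semidefinite relaxation of Shor (1987), which is no stronger than $\operatorname{dual}(C)$. For convex constraints with a Slater point, Corollary 6 bounds $N_{\rm dual}(\varepsilon)$ itself. Theorem 7 shows that the exponent must grow at least linearly in $m$.

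Branch-and-bound with dual bounds was developed by Dür and Horst (1997), Nowak (2000) and Dür (2001), among others. Estimates of the number of cells, as in Kannan and Barton (2017), depend on $n$. For convex constraints, Vavasis (1992) and Luo et al. (2019) have the number of negative eigenvalues of $f$ in the exponent, and this is $n$ when $f$ is strictly concave. Anstreicher (2022) found eigenvector branching very effective in experiments with two ellipsoidal constraints. Our rule is a form of eigenvector branching with a worst-case guarantee.

For fixed $m$, algebraic methods solve quadratic problems in polynomial time; see Barvinok (1993), Grigoriev and Pasechnik (2005), and Bienstock (2016). Their dependence on $\varepsilon$ is much better than ours. However, their degree in $n$ grows with $m$, and they give no information on branch-and-bound. Gay et al. (2026) obtain dimension-free error estimates for a related quantum feasibility problem, by lifting to tensor powers whose order is polynomial in $1/\varepsilon$.

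The proof draws on several known ideas. The use of entropy to limit the number of conditioning steps is familiar from Barak, Raghavendra and Steurer (2011), and a log-determinant estimate of this kind appears in Eldan (2020). Our rescaling is in the spirit of the change of density of Lewis (1978). Barvinok and Rudelson (2021) gave a spectral condition under which a solution of the semidefinite relaxation implies that a quadratic system is solvable, and proposed testing it at a solution of maximal entropy. We need a weighted criterion of this type, which is proved in the Appendix.

Section 2 constructs a potential function for the nodes. Section 3 derives the upper bound from it, and Section 4 contains the lower bounds.

## 2. A potential for the semidefinite relaxation

Let $q_i(x)=x^TA_ix+2b_i^Tx+c_i$ $(i=1,\dots,M)$ be normalized, with $q_M(x)=|x|^2-1$. We want to refute the system $q_i\le0$, or else show that it is approximately solvable.

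For a quadratic function $p$ with matrix $A$, put

$$p[a,S]=p(a)+\operatorname{tr}(AS).$$

This is the expectation of $p$ under any distribution with mean $a$ and covariance $S$. A *node* is a finite list $\mathcal N$ of convex functions of degree at most two. Its cell is $\{x\in X: p(x)\le0\text{ for all }p\in\mathcal N\}$, and its relaxation is

$$\mathcal M(\mathcal N)=\{(a,S):\ S\succeq0,\ \ p[a,S]\le0\text{ for all }p\in\mathcal N\cup\{q_1,\dots,q_M\}\}.$$

This set is compact, and it is convex in the variables $(a,S+aa^T)$. To *branch on $u^Tx$ at $t$ with half-width $r$* is to create three children, by adding one of the constraints

$$u^Tx\le t-r,\qquad (u^Tx-t)^2\le r^2,\qquad u^Tx\ge t+r .$$

Put $\ell_i(x)=A_ix+b_i$. For an $M\times M$ matrix $\Gamma\succeq0$ and an $n\times n$ matrix $Y\succeq 0$, define

$$\Phi_\Gamma(Y)=\sum_{i,j}\Gamma_{ij}A_iYA_j,\qquad G_\Gamma(a)=\sum_{i,j}\Gamma_{ij}\ell_i(a)\ell_j(a)^T .$$

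These matrices are positive semidefinite and monotone in $\Gamma$, and $\Phi_\Gamma$ is monotone in $Y$. A *scaling* is a pair $(R,\Gamma)$ with

$$R\succeq I,\qquad\Gamma\succ0,\qquad\Phi_\Gamma(R^{-1})\preceq R. \tag{1}$$

Given a scaling, we select a point of the relaxation by maximizing

$$\Psi(a,S)=\log\det(I+RS)+\operatorname{tr}\big(R^{-1}(\Phi_\Gamma(S)+G_\Gamma(a))\big).$$

The second term equals $p[a,S]$ for $p(x)=\sum_{i,j}\Gamma_{ij}\ell_i(x)^TR^{-1}\ell_j(x)$. It is therefore affine in $(a,S+aa^T)$, and maximizing $\Psi$ is a convex determinant maximization problem.

We often use the *adapted coordinates* $R^{1/2}x$. In them, $A_i$, $\ell_i$ and $S$ become $R^{-1/2}A_iR^{-1/2}$, $R^{-1/2}\ell_i$ and $R^{1/2}SR^{1/2}$. The first matrix of a scaling transforms like $A_i$, so $R$ itself becomes $I$. The function $\Psi$ and the last condition in (1) are invariant, and $\|A_i\|\le1$ remains true.

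LEMMA 3. *Use adapted coordinates, and let $(a,S)$ maximize $\Psi$ on $\mathcal M(\mathcal N)$.*

*(a) Let $u$ be a unit eigenvector of $S$ with eigenvalue $\sigma^2>\frac12$. Branch on $u^Tx$ at $u^Ta$ with half-width $\sigma/2$. Then $\Psi\le\Psi(a,S)-\frac1{30}$ on the relaxation of each child.*

*(b) Let $S\preceq\frac12I$. For every symmetric $Y$ with $\|Y\|\le\frac13$, every $v\in\mathbb R^n$ and every $(a+d,S')\in\mathcal M(\mathcal N)$,*

$$\Psi(a+d,S')+\operatorname{tr}(Y(S'-S))+v^Td+\tfrac13|d|^2\le\Psi(a,S)+3\|Y\|_F^2+|v|^2 .$$

*Proof.* Let $(a+d,S')\in\mathcal M(\mathcal N)$. Put $V=I+S$ and $W=V^{-1/2}(I+S')V^{-1/2}$. Along the segment joining the two points in the variables $(a,S+aa^T)$, the covariance is

$$(1-t)S+tS'+t(1-t)dd^T.$$

Let $\Delta$ be the change of the second term of $\Psi$ along the whole segment. The derivative of $\Psi$ at $t=0$ is $\operatorname{tr}(W-I)+d^TV^{-1}d+\Delta$, and it is nonpositive. The total change of $\Psi$ is $\log\det W+\Delta$. With the nonnegative convex function $\omega(s)=s-1-\log s$, we obtain

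$$\Psi(a+d,S')\le\Psi(a,S)-\operatorname{tr}\omega(W)-d^TV^{-1}d. \tag{2}$$

(a) In the two outer children, $|u^Td|\ge\sigma/2$, so

$$d^TV^{-1}d\ge\frac{\sigma^2}{4(1+\sigma^2)}\ge\frac1{12}.$$

In the middle child, $u^TS'u\le\sigma^2/4$, so $u^TWu\le\frac34$. Jensen's inequality gives

$$\operatorname{tr}\omega(W)\ge u^T\omega(W)u\ge\omega(u^TWu)\ge\omega(\tfrac34)>\tfrac1{30}.$$

(b) Put $Z=V^{1/2}YV^{1/2}$. Then $\|Z\|\le\frac12$ and $\operatorname{tr}(Y(S'-S))=\operatorname{tr}(Z(W-I))$. The concave function $\operatorname{tr}(Z(W-I))-\operatorname{tr}\omega(W)$ of $W$ is maximal at $W=(I-Z)^{-1}$, with value

$$-\operatorname{tr}Z-\log\det(I-Z)\le\|Z\|_F^2\le3\|Y\|_F^2.$$

Moreover $v^Td+\frac13|d|^2\le|v|^2+\frac23|d|^2\le|v|^2+d^TV^{-1}d$. Now apply (2). □

Fix a tolerance $\delta\in(0,1]$. Let $c_0$ be the absolute constant of Theorem 10 in the Appendix, and put

$$k=\left\lceil\frac{2\log 2M}{c_0}\right\rceil,\qquad\kappa=2k+4,\qquad\beta=\frac{\delta}{2\sqrt k},\qquad\zeta=\frac\delta{2n}.$$

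If $\mathcal M(\mathcal N)\neq\emptyset$, the *potential* of the node and the scaling is

$$\Pi=\max_{\mathcal M(\mathcal N)}\Psi+\beta^2\operatorname{tr}\Gamma-\kappa\log\det\Gamma .$$

The next lemma deals with nodes at which Lemma 3(a) offers no branching direction.

LEMMA 4. *Suppose that a maximizer $(a,S)$ satisfies $S\preceq\frac12I$ in adapted coordinates. Then either some $x\in\mathbb R^n$ satisfies $q_i(x)\le\delta$ for all $i$, or an eigenvector computation yields a new scaling which lowers $\Pi$ by at least $\min\{\zeta^2/68,\ 1/(12n+\kappa)\}$.*

*Proof.* We use adapted coordinates, so $\Phi_\Gamma(I)\preceq I$. Put

$$S_+=S+\zeta I\preceq I,\qquad H=\big(\operatorname{tr}(A_iS_+A_j)\big)_{i,j}+\beta^2I .$$

Below, $(a+d,S')$ is an arbitrary point of $\mathcal M(\mathcal N)$, and $\Psi'$ is the function belonging to the new scaling. For $R'\succeq I$, concavity of $\log\det$ gives

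$$\log\det(I+R'S')\le\log\det(I+S')+\operatorname{tr}((R'-I)S'). \tag{3}$$

*Case 1: $\Phi_\Gamma(S)+G_\Gamma(a)\not\preceq S_+$.* Choose a unit vector $y$ with

$$\theta:=y^T(\Phi_\Gamma(S)+G_\Gamma(a))y>y^TS_+y.$$

Keep $\Gamma$ and take $R'=I+tyy^T$ with $t=\zeta/34$. This is a scaling, and $R'^{-1}=I-syy^T$ with $s=t/(1+t)$.

Write $\Gamma=TT^T$, $B_j=\sum_iT_{ij}A_i$ and $e_j=\sum_iT_{ij}y^T\ell_i(a)$. Then

$$y^TG_\Gamma(a+d)y=\sum_j(e_j+y^TB_jd)^2\ge y^TG_\Gamma(a)y+2d^T\sum_je_jB_jy .$$

Since $\sum_jB_j^2\preceq I$, we have $|\sum_je_jB_jy|^2\le\sum_je_j^2\le\theta$. Together with (3), this gives

$$\Psi'(a+d,S')\le\Psi(a+d,S')+t\,y^TSy-s\theta+\operatorname{tr}(Y(S'-S))+v^Td,$$

where $Y=tyy^T-s\Phi_\Gamma(yy^T)$ and $v=-2s\sum_je_jB_jy$. Here $|v|^2\le4t^2\theta$. Also $\|Y\|_F\le2t$, because $\operatorname{tr}\Phi_\Gamma(yy^T)\le1$. By Lemma 3(b) and $s\ge t-t^2$, the change of $\Pi$ is at most

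$$t\,y^TSy-(t-5t^2)\theta+12t^2\le-t\zeta+17t^2=-\zeta^2/68 .$$

*Case 2: $\Phi_\Gamma(S)+G_\Gamma(a)\preceq S_+$, but $H\not\succeq k\Gamma^{-1}$.* Choose $\lambda\in\mathbb R^M$ with $\lambda^T\Gamma^{-1}\lambda=1$ and $\lambda^TH\lambda<k$. Put $A=\sum_i\lambda_iA_i$ and $\ell=\sum_i\lambda_i\ell_i(a)$. From $\lambda\lambda^T\preceq\Gamma$ we get $A^2\preceq I$ and $|\ell|\le1$. With $t=1/(12n+\kappa)$, take

$$R'=I+tA^2,\qquad\Gamma'=\Gamma+t\lambda\lambda^T.$$

This is a scaling, since $\Phi_{\Gamma'}(R'^{-1})\preceq\Phi_{\Gamma'}(I)\preceq R'$. By (3) and $R'^{-1}\preceq I$,

$$\Psi'(a+d,S')\le\Psi(a+d,S')+2t\operatorname{tr}(A^2S')+t|\ell+Ad|^2 .$$

The last term is at most $2t+2t|d|^2$. Apply Lemma 3(b) with $Y=2tA^2$ and $v=0$. The change of $\Pi$ is at most

$$\begin{aligned}&2t\operatorname{tr}(A^2S)+2t+12nt^2+t\beta^2|\lambda|^2-\kappa\log(1+t)\\&\qquad\le(2k+2-\kappa)t+(12n+\kappa)t^2=-t .\end{aligned}$$

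*Case 3: $\Phi_\Gamma(S)+G_\Gamma(a)\preceq S_+$ and $H\succeq k\Gamma^{-1}$.* Consider the equations

$$w^TA_iw+2\ell_i(a)^Tw+\frac{\beta}{\sqrt k}|z_i|^2=\operatorname{tr}(A_iS_+)+\beta\sqrt k\qquad(i=1,\dots,M) \tag{4}$$

in $w\in\mathbb R^n$ and $z_1,\dots,z_M\in\mathbb R^k$. Let $\hat A_i$ be the matrix of the $i$th left-hand side, and let $\hat S=S_+\oplus I$. The right-hand side is $\operatorname{tr}(\hat A_i\hat S)$, and $\operatorname{tr}(\hat A_i\hat S\hat A_j)=H_{ij}$.

Multiply the system by $H^{-1/2}$. It then satisfies hypothesis (i) of Theorem 10 with the matrix $\hat S$. The sums in hypotheses (ii) and (iii) are block diagonal. On the $w$-block, $H^{-1}\preceq\Gamma/k$ yields

$$\Phi_{H^{-1}}(I)+G_{H^{-1}}(a)\preceq\tfrac2kI,\qquad\Phi_{H^{-1}}(S_+)\preceq\tfrac1k(S_++\zeta I)\preceq\tfrac2kS_+ .$$

On the $z_i$-block, both sums equal $\beta^2k^{-1}(H^{-1})_{ii}I\preceq I/k$. Since $2/k\le c_0/\log2M$, Theorem 10 provides a solution of (4). For this solution,

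$$q_i(a+w)\le q_i[a,S]+\zeta\operatorname{tr}A_i+\beta\sqrt k\le\delta .\qquad\square$$

## 3. How many nodes do dual bounds need?

Let a target value $\gamma$ and a tolerance $\varepsilon\in(0,1]$ be given. We apply Section 2 with $\delta=\varepsilon/4$ to the $M=m+2$ functions

$$f-\gamma,\quad h_1,\ \dots,\ h_m,\quad|x|^2-1.$$

The root is the empty list, with the scaling $(I,I/M)$. A node is processed as follows.

1. If its relaxation is empty, close the node. Otherwise compute a maximizer $(a,S)$ of $\Psi$.
2. If $\|S\|>\frac12$ in adapted coordinates, branch as in Lemma 3(a). The children inherit the scaling.
3. Otherwise follow the proof of Lemma 4. In Cases 1 and 2, update the scaling and return to step 1. In Case 3, stop the whole procedure.

We assume that the convex subproblems and eigenvalue problems are solved exactly.

THEOREM 5. *There is an absolute constant $K$ with the following property. Let $X$ be the unit ball of $\mathbb R^n$, let $f,h_1,\dots,h_m$ be normalized quadratic functions, and let $\gamma\in\mathbb R$ and $0<\varepsilon\le1$. Then the procedure builds a tree of depth at most $Km\log(2m)\log(2m/\varepsilon)$ with at most*

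$$N=(2m/\varepsilon)^{Km\log2m}$$

*nodes, and it solves at most $n^2N$ determinant maximization problems. It ends in one of two ways.*

*(a) All leaves are closed. Then their cells cover $X$, and each satisfies $\operatorname{dual}(C)>\gamma$.*

*(b) It stops in step 3. Then there is an $x\in X$ with $f(x)\le\gamma+\varepsilon$ and $h_i(x)\le\varepsilon$ for all $i$.*

*Proof.* At the root, $|a|^2+\operatorname{tr}S\le1$ on the relaxation. Hence

$$\Psi(a,S)\le\operatorname{tr}S+\frac1M\sum_i\big(\operatorname{tr}(A_i^2S)+|\ell_i(a)|^2\big)\le6,$$

and the initial potential is at most $7+\kappa M\log M$.

On the other hand, $\Psi\ge0$ for every scaling, and $\beta^2s-\kappa\log s\ge-\kappa\log(\kappa/\beta^2)$ for all $s>0$. Applied to the eigenvalues of $\Gamma$, this gives $\Pi\ge-\kappa M\log(\kappa/\beta^2)$ whenever the relaxation is nonempty. So along a path of such nodes the total decrease of $\Pi$ is at most

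$$D=7+\kappa M\log\frac{\kappa M}{\beta^2}=O\big(m\log(2m)\log(2m/\varepsilon)\big).$$

Each branching lowers $\Pi$ by at least $\frac1{30}$, and no update of the scaling raises it. The ternary tree therefore has depth at most $30D+1$. By Lemma 4, a node undergoes at most $D\max\{272n^2/\delta^2,\ 12n+\kappa\}$ updates. This proves the three estimates for a suitable $K$.

(a) Let $C\ne\emptyset$ be the cell of a closed node. No finitely supported distribution on $C$ has $\mathbb Ef\le\gamma$ and $\mathbb Eh_i\le0$ for all $i$, because its mean and covariance would lie in the relaxation. Thus the compact set

$$\operatorname{conv}\{(f(x)-\gamma,h_1(x),\dots,h_m(x)):x\in C\}$$

misses the nonpositive orthant. Strict separation gives $\lambda_0,\dots,\lambda_m\ge0$ with

$$\min_{x\in C}\Big(\lambda_0(f(x)-\gamma)+\sum_{i=1}^m\lambda_ih_i(x)\Big)>0.$$

This remains true when $\lambda_0$ is increased slightly. Dividing by $\lambda_0$ gives $\operatorname{dual}(C)>\gamma$.

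(b) Lemma 4 gives a point $x$ with $q_i(x)\le\delta$ for all $i$. In particular $|x|\le1+\delta/2$. Projection onto $X$ moves $x$ by at most $\delta/2$, along a segment on which all gradients have norm at most $5$. At the projected point, $q_i\le\frac72\delta\le\varepsilon$. □

For convex constraints, a Slater point removes the feasibility tolerance.

COROLLARY 6. *In the setting of Theorem 5, let the $h_i$ be convex. Suppose that some $\hat x\in X$ satisfies $h_i(\hat x)\le-s$ for all $i$, where $0<s\le1$. Then*

$$N_{\rm dual}(\varepsilon)\le\Big(\frac{20m}{s\varepsilon}\Big)^{Km\log2m},$$

*and the cells can be taken to be the leaves of a tree built by the procedure.*

*Proof.* Run the procedure with $\gamma=\min(P)-\varepsilon$ and tolerance $s\varepsilon/10$. Suppose that (b) occurs, with the point $x$, and put $\theta=\varepsilon/10$. By convexity, $(1-\theta)x+\theta\hat x$ is feasible. As $f$ is $4$-Lipschitz on $X$, the objective value of this point is at most

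$$\gamma+s\varepsilon/10+8\theta<\min(P).$$

This is impossible, so (a) occurs. □

The optimal value need not be known. Under the assumptions of Corollary 6, a run with tolerance $s\varepsilon/10$ and any $\gamma$ proves either $\min(P)>\gamma$ or $\min(P)\le\gamma+\varepsilon$. Bisection thus locates $\min(P)$ within $2\varepsilon$ in $O(\log(2/\varepsilon))$ runs.

Outcome (b) establishes that a point exists without computing it. The remark at the end of the Appendix shows how to compute one, at the price of the exponent $O(m^2)$. We have not optimized $K$ and make no claim about numerical performance.

## 4. Can the bound be improved?

We first show that the exponent must grow with $m$. This holds even when arbitrary convex cells are allowed and the Lagrangean is minimized exactly on each.

THEOREM 7. *Let $m=4r$ with a positive integer $r$. There is an instance of $(P)$ in dimension $5r+1$ with normalized quadratic data, $f$ strictly concave, all $h_i$ strictly convex and $h_i(0)=-\frac18$, such that*

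$$N_{\rm dual}(\varepsilon)\ge c_m\,\varepsilon^{-m/16}\qquad(0<\varepsilon\le1/m),$$

*where $c_m>0$ depends only on $m$.*

*Proof.* Write $x=(a,b,c,u,v,w)$ with $a,b,c,u,v\in\mathbb R^r$ and $w\in\mathbb R$. Put

$$\rho=|x|^2-\tfrac14,\qquad p_j=u_j-a_jb_j,\qquad p_j'=v_j-b_jc_j,$$

$$p_0=\sum_{j=1}^r(c_ju_j-a_jv_j)=\sum_{j=1}^r(c_jp_j-a_jp_j').$$

We minimize $p_0-r\rho$ subject to $\rho\pm p_j\le0$ and $\rho\pm p'_j\le0$ for $j=1,\dots,r$. The matrices of $p_0,p_j,p_j'$ have norm $\frac12$, which gives strict concavity and strict convexity. Dividing the objective by $2r$ and the constraints by $2$ normalizes the data. We work with the undivided functions, for which the tolerance is $s^2:=2r\varepsilon\le\frac12$, with $s>0$.

At a feasible point, $|x|\le\frac12$ and $|p_j|,|p_j'|\le-\rho$, so $p_0\ge r\rho$. Hence the optimal value is $0$, attained at $(0,\dots,0,\frac12)$.

For $(a,b,c)$ in the box $\mathcal B=[0,1/(5\sqrt r)]^{3r}$, define a *test point* of $X$ by

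$$p_j=p_j'=0\ \ (j=1,\dots,r),\qquad\rho=s,\qquad w\ge0.$$

Let $C$ be a cell with $\operatorname{dual}(C)\ge-s^2$ that contains a test point. Some Lagrangean satisfies $L\ge-2s^2$ on $C$, and it has the form

$$L=\tau\rho+p_0+\sum_{j=1}^r(\nu_jp_j+\nu_j'p_j').$$

At test points $L=\tau s$, so $\tau\ge-2s$.

Take two test points in $C$ with the same $c$, and let $\Delta x$ be their difference. Then $\Delta v_j=c_j\Delta b_j$. Evaluating $L$ at their midpoint gives

$$-\sum_j(c_j+\nu_j)\Delta a_j\Delta b_j\le8s^2+\tau(4s-|\Delta x|^2).$$

Since $|\Delta x|\le2$, either $|\Delta x|^2\le4s$ or the right-hand side is at most $16s$.

Choose signs $\sigma_j$ with $\sigma_j(c_j+\nu_j)=|c_j+\nu_j|$, and suppose that the two points also have the same values $b_j+\sigma_ja_j$. The left-hand side is then $\sum_j|c_j+\nu_j|(\Delta a_j)^2$. In both cases, therefore,

$$\theta_j(\Delta a_j)^2\le16s\quad\text{for all }j,\qquad\text{where }\theta_j=\min\{1,|c_j+\nu_j|\}.$$

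Integrate first over $a$, then over the values $b_j+\sigma_ja_j$, and finally over $c$. Each $b_j+\sigma_ja_j$ ranges over an interval of length less than $1$, and $\int_0^{1/5}\theta_j^{-1/2}dc_j\le2$. So the parameters of the test points in $C$ have volume at most $(8\sqrt s)^r$. To cover all test points one needs at least

$$\operatorname{vol}(\mathcal B)\,8^{-r}(2r\varepsilon)^{-r/4}$$

cells. □

Repeating constraints gives the exponent $\lfloor m/4\rfloor/4$ for every $m\ge4$. Next we show that Corollary 6 does not extend to concave polynomials of degree four.

EXAMPLE 8. Let $f(x)=-|x|^4$ and $h_1(x)=\rho=|x|^2-\frac14$. Then

$$L-\min(P)=-\rho^2+(\lambda-\tfrac12)\rho.$$

Let $\varepsilon<1/256$ and $s=2\sqrt\varepsilon$. For every $\lambda$, the values of this function on the two spheres $\rho=\pm s$ add up to $-8\varepsilon$. A cell with $\operatorname{dual}(C)\ge\min(P)-\varepsilon$ therefore cannot meet both spheres. If it meets the outer one, then by convexity it misses the inner ball. The cap estimate of Example 2 now gives

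$$N_{\rm dual}(\varepsilon)\ge(256\varepsilon)^{-(n-1)/4}.$$

For concave quadratic minimization on a ball under $m\ge4$ convex quadratic constraints with a Slater point, we can now compare the two bounds. With envelopes, the worst-case exponent of $1/\varepsilon$ is at least $(n-1)/2$. With dual bounds, its supremum over all dimensions lies between $\lfloor m/4\rfloor/4$ and $Km\log2m$. The factor $\log 2m$ enters only through Theorem 10, and we leave open whether it can be removed from the exponent.

## Appendix

Here we prove the solvability criterion used in Lemma 4. The notation is independent of the preceding sections. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\xi,\xi'$ are independent standard Gaussian vectors. Besides Brouwer's fixed point theorem, we use the following facts.

**(F1)** Let $F$ be a locally Lipschitz map between finite-dimensional spaces whose derivative $\partial F$ has polynomial growth. For every seminorm $\nu$,

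$$\mathbb E\,\nu(F(\xi)-\mathbb EF)\le\tfrac\pi2\,\mathbb E\,\nu(\partial F(\xi)\xi').$$

This is the Maurey–Pisier inequality; see Pisier (1986). For real-valued $F$, the Gaussian Poincaré inequality states that $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. Also, by Jensen's inequality, the expected seminorm of a centered Gaussian vector is monotone in its covariance.

**(F2)** Let $Z=\sum_l\xi_lZ_l$ with fixed matrices $Z_l$. The noncommutative Khintchine inequality (Lust-Piquard, 1986; Buchholz, 2001) states that, for integers $p\ge1$,

$$\big(\mathbb E\operatorname{tr}(Z^TZ)^p\big)^{1/2p}\lesssim\sqrt p\,\max\{\operatorname{tr}(\mathbb EZ^TZ)^p,\ \operatorname{tr}(\mathbb EZZ^T)^p\}^{1/2p}.$$

Suppose that $\|\mathbb EZ^TZ\|\le v$, $\|\mathbb EZZ^T\|\le v$ and $\mathbb E\|Z\|_F^2\le rv$ with $r\geq1$. Taking $p=\lceil\log2r\rceil$ gives $\mathbb E\|Z\|\lesssim\sqrt{v\log2r}$. If $Z$ has $M$ columns, one may take $r=M$.

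**(F3)** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant (Kirszbraun, 1934).

LEMMA 9. *Let $Z(x)=\sum_lx_lZ_l$ have $M$ columns, and put $Z=Z(\xi)$. Suppose that $\|\mathbb EZ^TZ\|\le h$, $\|\mathbb EZZ^T\|\le v$, and $\|Z(x)\|_F^2\le v|x|^2$ for all $x$. Then*

$$\mathbb E\|Z^TZ-\mathbb EZ^TZ\|\lesssim\sqrt{hv\log2M}+v\log2M .$$

*Proof.* By scaling we may assume $h=1$ and $v>0$. Fix $M$ and $v$. Let $\tau\le M$ be the supremum of $\mathbb E\|Z\|^2$ over all matrices satisfying the hypotheses, with any number of rows and of Gaussian variables.

Let $U(x)$ be the matrix obtained by stacking the blocks $Z(x)^TZ_l$, and put $U=U(\xi)$. We claim that $U/\sqrt v$ also satisfies the hypotheses. From $\sum_lZ_lZ_l^T\preceq vI$ we get

$$\mathbb EU^TU\preceq vI,\qquad\|U(x)\|_F^2\le v\|Z(x)\|_F^2\le v^2|x|^2.$$

For the remaining hypothesis, let $y=(y_l)$ and $z=(z_l)$ be families of vectors in $\mathbb R^M$. Write $y^j$ for the vector of the $j$th entries of the $y_l$, and likewise $z^i$. With the unit vectors $e_i$ of $\mathbb R^M$, the Cauchy–Schwarz inequality gives

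$$\sum_{l,l'}z_{l'}^TZ_l^TZ_{l'}y_l=\sum_{i,j}\langle Z(y^j)e_i,\ Z(z^i)e_j\rangle\le v|y||z| .$$

Hence $\mathbb E|U^Ty|^2=\sum_{l'}|\sum_lZ_l^TZ_{l'}y_l|^2\le v^2|y|^2$, which proves the claim.

Let $Z'=Z(\xi')$. Given $\xi$, the two variance matrices of $Z^TZ'$ are $Z^T(\sum_lZ_lZ_l^T)Z$ and $U^TU$. By (F1) and (F2),

$$\begin{aligned}\mathbb E\|Z^TZ-\mathbb EZ^TZ\|&\le\pi\,\mathbb E\|Z^TZ'\|\\&\lesssim\sqrt{\log2M}\,\big(\sqrt v\,\mathbb E\|Z\|+\mathbb E\|U\|\big)\lesssim\sqrt{\tau v\log2M}.\end{aligned}$$

Taking the supremum gives $\tau\le1+O(\sqrt{\tau v\log2M})$, and so $\tau\lesssim1+v\log2M$. Substituting this in the last display proves the lemma. □

For $S=I$ and $b_i=0$, the next theorem has the form of Theorem 1.1 of Barvinok and Rudelson (2021), who require $\eta$ of order $1/M$ and use Fourier analysis. Lemma 4 needs both the weight $S$ and the linear terms. Our proof corrects a Gaussian vector by a Newton-type iteration.

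THEOREM 10. *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $A_1,\dots,A_M$ be symmetric $n\times n$ matrices, let $b_1,\dots,b_M\in\mathbb R^n$, and let $0\prec S\preceq I$. With $\eta=c_0/\log2M$, assume that*

*(i) the matrix $(\operatorname{tr}(A_iSA_j))_{i,j}$ is the identity,*

*(ii) $\sum_j(A_j^2+b_jb_j^T)\preceq\eta I$,*

*(iii) $\sum_jA_jSA_j\preceq\eta S$.*

*Then some $x\in\mathbb R^n$ satisfies $x^TA_ix+2b_i^Tx=\operatorname{tr}(A_iS)$ for all $i$.*

*Proof.* Put $\alpha=\sqrt{\eta\log(2M/\eta)}$. As $c_0\to0$, we have $\alpha\to0$ uniformly in $M$. So we may assume that $\sqrt\eta\le\alpha$ and that $\alpha$ is below any given absolute constant.

Write $A(\lambda)=\sum_j\lambda_jA_j$. Let $J(x)$ and $B$ be the $n\times M$ matrices with columns $A_jx$ and $b_j$. Then

$$J(x)\lambda=A(\lambda)x,\qquad J(x)^Tx'=J(x')^Tx,\qquad\|B\|\le\sqrt\eta.$$

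We have to solve $q(x)=y^*$, where $q(x)=J(x)^Tx+2B^Tx$ and $y_i^*=\operatorname{tr}(A_iS)$. Throughout, $g=S^{1/2}\xi$.

*Step 1: Gaussian estimates.* Let $u$ be a centered Gaussian vector with covariance $Q$, and let $H_Q=(\operatorname{tr}(A_iQA_j))_{i,j}$. By (ii), Lemma 9 applies to $J(u)$ with $h=\|H_Q\|$ and $v=\eta\|Q\|$. It gives

$$\mathbb E\|J(u)^TJ(u)-H_Q\|\lesssim\alpha\sqrt{\|H_Q\|\|Q\|}+\alpha^2\|Q\|. \tag{5}$$

In particular, $\mathbb E\|J(u)\|\lesssim\|H_Q\|^{1/2}+\alpha\|Q\|^{1/2}$.

Let $\chi$ be a standard Gaussian vector in $\mathbb R^M$, independent of $\xi$. We claim that

$$\mathbb E\|A(\chi)S^{1/2}\|\lesssim\alpha,\qquad\mathbb E\|J(A(\chi)g)\|\lesssim\alpha. \tag{6}$$

The first estimate is (F2) with $v=\eta$ and $r=M/\eta$.

For the second, condition on $\chi$, so that $A(\chi)g$ has covariance $Q=A(\chi)SA(\chi)$. The first estimate bounds $\mathbb E\|Q\|^{1/2}$, so it remains to show $\mathbb E\|H_Q\|^{1/2}\lesssim\alpha$. Now $\|H_Q\|^{1/2}$ is the norm of the Gaussian operator $\lambda\mapsto A(\lambda)A(\chi)S^{1/2}$, from $\mathbb R^M$ to the matrices with the Frobenius norm. By (iii) and (i),

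$$\mathbb E\|A(\lambda)A(\chi)S^{1/2}\|_F^2\le\eta|\lambda|^2.$$

By (i), the matrices $A_jS^{1/2}$ are orthonormal. So for every matrix $Y$,

$$\sum_{i,j}\langle Y,A_iA_jS^{1/2}\rangle^2\le\sum_i\|A_iY\|_F^2\le\eta\|Y\|_F^2 .$$

Both variances of the operator are thus at most $\eta$, and (F2) proves the claim.

*Step 2: A contraction.* Put $\rho=1/100$. For $\xi,d\in\mathbb R^n$, $\mu\in\mathbb R^M$ and symmetric $T$ with $\|T\|\le\rho$, define

$$z=S^{1/2}T\xi+A(\mu)g-d,\qquad x=g+z,\qquad F(\xi,\mu,T,d)=\mu-\tfrac12q(x).$$

Call $(\xi,\mu,T,d)$ *good* if

$$\|J(g)^TJ(g)-I\|\le\tfrac1{20},\quad\|J(z)\|\le\tfrac1{20},\quad\|A(\mu)S^{1/2}\|\le1,\quad|\xi|\le r_0:=\sqrt n/\alpha .$$

Take two good tuples. Mark the second by a tilde, and write $\Delta$ for the first minus the second. Then

$$\tfrac12\Delta q=\Big(J(g)+J\big(\tfrac{z+\tilde z}2\big)+B\Big)^T\Delta z+\Big(J\big(\tfrac{g+\tilde g}2\big)+J(\tilde z)+B\Big)^T\Delta g,$$

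$$\Delta z=J(g)\Delta\mu+\big(A(\tilde\mu)S^{1/2}+S^{1/2}\tilde T\big)\Delta\xi+S^{1/2}(\Delta T)\xi-\Delta d .$$

The coefficient of $\Delta\mu$ in $\Delta F$ is

$$I-J(g)^TJ(g)-\Big(J\big(\tfrac{z+\tilde z}2\big)+B\Big)^TJ(g).$$

Its norm is at most $\frac14$, because $\|J(g)\|\le2$ and $\|B\|\le\frac1{20}$. The other terms of $\Delta F$ are $O(|\Delta\xi|+r_0\|\Delta T\|_F+|\Delta d|)$. Hence, for an absolute constant $\Lambda$,

$$|\Delta F|^2\le\tfrac14|\Delta\mu|^2+\tfrac14\Lambda^2\big(|\Delta\xi|^2+r_0^2\|\Delta T\|_F^2+|\Delta d|^2\big). \tag{7}$$

By (F3), the restriction of $F$ to the good tuples has an extension which satisfies (7) everywhere. From now on, $F$ denotes this extension.

*Step 3: Choice of the parameters.* Fix $(T,d)$. On square integrable functions $\mu(\xi)$, the map

$$\mu\longmapsto F(\xi,\mu(\xi),T,d)-\mathbb EF(\xi,\mu(\xi),T,d)$$

is a contraction with constant $\frac12$. Its fixed point has mean zero and satisfies

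$$\mu(\xi)=F(\xi,\mu(\xi),T,d)+\tfrac12y \tag{8}$$

for a constant vector $y$. By (7), both $y$ and $\mu\in L^2$ depend continuously on $(T,d)$.

Also by (7), equation (8) has a unique solution for every $\xi$, and this solution is $\Lambda$-Lipschitz in $\xi$. We use this version of $\mu$. By (F1),

$$\mathbb E\mu\mu^T\preceq\Lambda^2I,\qquad\mathbb E\,\nu(\mu)\lesssim\mathbb E\,\nu(\chi)\quad\text{for every seminorm }\nu. \tag{9}$$

Since $\mathbb E\|J(g)\|_F^2=M$, it follows that $|\mathbb EA(\mu)g|\le\Lambda M$.

Put $\lambda=y-y^*$ and $W=S^{1/2}A(\lambda)S^{1/2}$. Let $\operatorname{pr}$ be the Frobenius projection onto the symmetric matrices of operator norm at most $\rho$. The continuous map

$$(T,d)\longmapsto\big(\operatorname{pr}(T-W),\ \mathbb EA(\mu)g\big)$$

sends $\{\|T\|\le\rho\}\times\{|d|\le\Lambda M\}$ into itself. We choose $(T,d)$ to be a fixed point. Then $T$ minimizes $\operatorname{tr}(WT)$ subject to $\|T\|\le\rho$. With $z_0=A(\mu)g-d$, we therefore have

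$$\operatorname{tr}(WT)=-\rho\|W\|_*,\qquad\mathbb Ez_0=0. \tag{10}$$

*Step 4: Most tuples are good.* Let $\mathcal G$ be the event that $(\xi,\mu(\xi),T,d)$ is good. We have

$$\partial z_0(\xi)\xi'=A(\mu)S^{1/2}\xi'+A(\partial\mu(\xi)\xi')g .$$

We estimate the expectation of $\|J(\cdot)\|$ for each summand. For the first, use (9) with $\nu(\mu)=\mathbb E_{\xi'}\|J(A(\mu)S^{1/2}\xi')\|$. For the second, note that given $\xi$, the vector $\partial\mu(\xi)\xi'$ is centered Gaussian with covariance at most $\Lambda^2I$. Both expectations are thus $O(\mathbb E\|J(A(\chi)g)\|)$. By (F1), (10) and (6),

$$\mathbb E\|J(z_0)\|\lesssim\alpha.$$

By (9) and (6), also $\mathbb E\|A(\mu)S^{1/2}\|\lesssim\alpha$.

Next apply (5) twice. For $Q=S$ we have $H_Q=I$, so $\mathbb E\|J(g)^TJ(g)-I\|\lesssim\alpha$. For $Q=S^{1/2}T^2S^{1/2}$ we have $H_Q\preceq\rho^2I$. As $\rho<\frac1{40}$, it follows that $\|J(S^{1/2}T\xi)\|\le\frac1{40}$ outside an event of probability $O(\alpha)$.

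Markov's inequality, applied to these estimates and to $|\xi|^2$, now gives

$$\mathbb P(\mathcal G)\ge1-O(\alpha)>0.$$

On $\mathcal G$, equation (8) says that $q(x)=y$.

*Step 5: We have $y=y^*$.* For $v\in\mathbb R^n$, the gradient of $v^Tz_0$ is $S^{1/2}A(\mu)v+(\partial\mu)^TJ(g)^Tv$. The Poincaré inequality, (9) and (iii) give

$$\mathbb E(v^Tz_0)^2\le4\Lambda^2\sum_jv^TA_jSA_jv\le4\Lambda^2\eta\,v^TSv .$$

Put $w=S^{-1/2}x=(I+T)\xi+S^{-1/2}z_0$. For a unit vector $v$, the last estimate and Hölder's inequality yield

$$\big\|\mathbf 1_{\mathcal G}\,v^Tw-v^T(I+T)\xi\big\|_{L^2}\lesssim\sqrt\eta+(1-\mathbb P(\mathcal G))^{1/4}\lesssim\alpha^{1/4}.$$

Consequently

$$\|\mathbb E[ww^T\mid\mathcal G]-(I+T)^2\|\lesssim\alpha^{1/4},\qquad|\mathbb E[w\mid\mathcal G]|\lesssim1.$$

On $\mathcal G$ we have $\lambda^Ty=w^TWw+2(B\lambda)^TS^{1/2}w$. Take the conditional expectation and subtract $\lambda^Ty^*=\operatorname{tr}W$. By (10),

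$$|\lambda|^2\le\big(-2\rho+\rho^2+O(\alpha^{1/4})\big)\|W\|_*+O(\sqrt\eta)\,|\lambda|. \tag{11}$$

Finally, (iii) implies $A(\lambda)SA(\lambda)\preceq\eta|\lambda|^2S$, that is, $\|S^{-1/2}A(\lambda)S^{1/2}\|\le\sqrt\eta\,|\lambda|$. So (i) gives

$$|\lambda|^2=\operatorname{tr}\big(WS^{-1/2}A(\lambda)S^{1/2}\big)\le\sqrt\eta\,|\lambda|\,\|W\|_* .$$

The last term of (11) is therefore $O(\eta)\|W\|_*$. For small $c_0$ the right-hand side of (11) is nonpositive, and so $\lambda=0$. Thus $q(x)=y^*$ on $\mathcal G$. □

*Remark.* Suppose that (ii) and (iii) hold with $\eta\le c/M$ for a small absolute constant $c$. Then a solution can be computed directly. We have $\mathbb E|q(g)-y^*|^2\le3M$. Together with (5), this shows that with probability at least $\frac12$,

$$|q(g)-y^*|\le3\sqrt M\quad\text{and}\quad\|J(g)^TJ(g)-I\|\le\tfrac1{20}.$$

Since $\|J(z)\|\le\sqrt\eta\,|z|$ for all $z$, the map

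$$\mu\longmapsto\mu-\tfrac12\big(q(g+J(g)\mu)-y^*\big)$$

is then a $\frac14$-contraction of the ball $|\mu|\le2\sqrt M$. Its iterates converge linearly to a $\mu$ with $q(g+J(g)\mu)=y^*$. To use this in Lemma 4, take $k$ to be a large constant multiple of $M$. The proof of Theorem 5 then gives $(2m/\varepsilon)^{O(m^2)}$ nodes.
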